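# A SHORT PROOF OF THE EIGENVALUE BOUND FOR AN ALIGNMENT MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** An alignment matrix is a sum of orthogonal projectors, one for each of several overlapping sets of rows of a matrix $Z$. For a fully overlapped collection of such sets, Li, Li, and Ye obtained a recursive lower bound on its smallest nonzero eigenvalue. Their proof reduces the case of two sets to a canonical form by three singular value decompositions. This paper proves the same bound, with the same constants, directly from the eigenvalue equation and the normal equations of least squares. No matrix factorization or choice of basis is involved. The argument also gives their bounds on both ends of the nonzero spectrum for two sets, which need not be fully overlapped.

**Key words.** Alignment matrix, smallest nonzero eigenvalue, least squares residual, sum of orthogonal projectors, manifold learning.

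**Subject classifications.** 65F15, 15A18.

## 1. Introduction

Let $Z$ be an $N\times\ell$ matrix whose rows are covered by submatrices $Z_1,\dots,Z_s$. For a vector $x$ of length $N$, fit the entries of $x$ in the rows of $Z_j$ by the columns of $Z_j$ in the least squares sense, and let $\Phi_jx$ be the residual, padded with zeros. The *alignment matrix* is

$$P=\Phi_1+\cdots+\Phi_s. \tag{1.1}$$

It originates in the Local Tangent Space Alignment algorithm of Zhang and Zha [9], where the rows of $Z$ hold the unknown global coordinates of points on a manifold. Ye, Zha, and Li [5] showed that the null space of $P$ is the column space of $Z$ when the $Z_j$ are *fully overlapped*. The smallest nonzero eigenvalue of $P$ then governs how stably this space can be computed.

Li, Li, and Ye [4] bounded that eigenvalue from below in terms of the overlaps. Their main theorem [4, Theorem 4.1] follows by a short recursion from the case $s=2$ [4, Theorems 3.4 and 3.5], where nearly all the work lies. There they take three singular value decompositions, construct orthonormal bases for the ranges of $\Phi_1$ and $\Phi_2$, find the spectrum of the resulting block Gram matrix, and convert the answer back to the blocks of $Z$. Related spectral analyses are due to Zha and Zhang [7, 8], and Ye and Zhi [6] extended the results of [4] to sections of different dimensions. We have not had access to the full texts of [6, 7, 8], so our comparison of proofs is with [4] and with the account of [7] given there.

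This paper replaces that construction by one observation. If $Px=\lambda x$ and $\lambda\ne2$, then on the shared rows both residuals $\Phi_1x$ and $\Phi_2x$ lie in the column space of the shared block. The normal equations therefore express the shared part of each residual through its unshared part. This limits how much of each residual can sit on the overlap, and the Cauchy–Schwarz inequality finishes the proof. We obtain all three theorems just cited in full, and assume no result from [4] or [5].

Section 2 gives the definitions. Section 3 treats two submatrices, and Section 4 deduces the general bound.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the spectral norm. For a matrix $X$, the symbols $X^*$, $\mathsf{span}(X)$, and $\mathsf{null}(X)$ stand for its conjugate transpose, column space, and null space, and $X_{(\boldsymbol I,:)}$ consists of its rows indexed by $\boldsymbol I$. Its extreme singular values are $\sigma_{\min}(X)$ and $\sigma_{\max}(X)$. Its Moore–Penrose inverse is $X^\dagger$, so that $XX^\dagger=(X^\dagger)^*X^*$ is the orthogonal projector onto $\mathsf{span}(X)$, and $P_X^\perp=I-XX^\dagger$. An empty matrix has norm and rank zero. The relation $X\preceq Y$ says that $Y-X$ is positive semidefinite. When $P\neq0$, its smallest nonzero eigenvalue is $\lambda^+_{\min}(P)$.

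## 2. The alignment matrix

Let $Z\in\mathbb C^{N\times\ell}$ and $Z_j=Z_{(\boldsymbol I_j,:)}$ for $1\le j\le s$, where throughout

$$\boldsymbol I_1\cup\cdots\cup\boldsymbol I_s=\{1,\dots,N\}. \tag{2.1}$$

For an index set $\boldsymbol I$, let $\Phi(\boldsymbol I)$ be the $N\times N$ matrix that equals $P^\perp_{Z_{(\boldsymbol I,:)}}$ in the rows and columns indexed by $\boldsymbol I$ and is zero elsewhere. Put $\Phi_j=\Phi(\boldsymbol I_j)$ and define $P$ by (1.1). Each $\Phi_j$ is an orthogonal projector with $\Phi_jZ=0$. Hence

$$PZ=0,\qquad x^*Px=\sum_{j=1}^s\|\Phi_jx\|^2. \tag{2.2}$$

The following is [4, Definition 2.1].

**Definition 2.1.** *Two submatrices $Z_{(\boldsymbol I,:)}$ and $Z_{(\boldsymbol J,:)}$ are* fully overlapped *if $Z_{(\boldsymbol I\cap\boldsymbol J,:)}$ has full column rank. A collection with one member is always fully overlapped. A larger collection $\boldsymbol Z$ is fully overlapped if it is the disjoint union of two nonempty fully overlapped collections $\boldsymbol Z_1$ and $\boldsymbol Z_2$ for which the two submatrices*

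$$\widetilde Z_i=Z_{(\widetilde{\boldsymbol I}_i,:)},\qquad \widetilde{\boldsymbol I}_i=\bigcup_{Z_j\in\boldsymbol Z_i}\boldsymbol I_j\qquad(i=1,2) \tag{2.3}$$

*are fully overlapped.*

## 3. Two submatrices

Let $s=2$. After reordering the rows,

$$Z=\begin{pmatrix}A_1\\ C\\ A_2\end{pmatrix},\qquad Z_1=\begin{pmatrix}A_1\\ C\end{pmatrix},\qquad Z_2=\begin{pmatrix}C\\ A_2\end{pmatrix},$$

where $C$ consists of the $m$ shared rows. Any of the three blocks may be empty. (In [4] they are called $Z_{11}$, $Z_{12}$, and $Z_{22}$.) Set

$$t_i=\|A_iC^\dagger\|,\qquad c_i=\frac{t_i}{\sqrt{1+t_i^2}},\qquad \tau=\tau(Z_1,Z_2)=c_1c_2<1. \tag{3.1}$$

### 3.1. Arbitrary overlap

No rank condition is imposed in this subsection.

**Theorem 3.1.** *Every eigenvalue of $P$ other than $0$ and $2$ lies in $[1-\tau,\,1+\tau]$. The number $2$ is an eigenvalue if and only if $m>\mathsf{rank}(C)$.*

*Proof.* Let $Px=\lambda x$ with $\|x\|=1$ and $\lambda\ne0,2$. Partition $x$ and its two residuals like the rows of $Z$:

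$$x=\begin{pmatrix}x_1\\x_0\\x_2\end{pmatrix},\qquad u=\Phi_1x=\begin{pmatrix}u_1\\u_0\\0\end{pmatrix},\qquad v=\Phi_2x=\begin{pmatrix}0\\v_0\\v_2\end{pmatrix}.$$

The fitted values on the shared rows, $x_0-u_0$ and $x_0-v_0$, lie in $\mathsf{span}(C)$. Since $u+v=\lambda x$, their sum is $(2-\lambda)x_0$. Thus $x_0$ lies in $\mathsf{span}(C)$, and so do $u_0$ and $v_0$.

The residual $u$ satisfies the normal equations $A_1^*u_1+C^*u_0=0$. Therefore

$$u_0=(C^\dagger)^*C^*u_0=-(A_1C^\dagger)^*u_1. \tag{3.2}$$

This gives $\|u_0\|^2\le t_1^2\|u_1\|^2=t_1^2(\|u\|^2-\|u_0\|^2)$, that is, $\|u_0\|\le c_1\|u\|$. By symmetry $\|v_0\|\le c_2\|v\|$.

Now $\lambda=\|u\|^2+\|v\|^2$ by (2.2), while $\lambda^2=\|u+v\|^2$ and $u^*v=u_0^*v_0$. Hence

$$|\lambda^2-\lambda|=2\,|\mathrm{Re}\,u_0^*v_0|\le2\tau\|u\|\,\|v\|\le\tau\lambda. \tag{3.3}$$

Dividing by $\lambda>0$ gives $|\lambda-1|\le\tau$.

Finally, as $\Phi_1$ and $\Phi_2$ are orthogonal projectors, $Px=2x$ holds exactly when $\Phi_1x=\Phi_2x=x$. This means $x_1=0$, $x_2=0$, and $C^*x_0=0$, which has a nonzero solution exactly when $m>\mathsf{rank}(C)$. ∎

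Theorem 3.1 contains [4, Theorem 3.4]: the nonzero eigenvalues are at least $1-\tau$, and the largest eigenvalue is at most $1+\tau$ if $m=\mathsf{rank}(C)$ and equals $2$ otherwise.

**Remark 3.1.** Estimating the gap of a sum of projectors by comparing $P^2$ with $P$, as in (3.3), is a standard device for quantum spin chains; see Knabe [3] and Fannes, Nachtergaele, and Werner [1, Lemma 6.3]. For alignment matrices, Zha and Zhang [7] described the gap through orthonormal bases of the ranges of $\Phi_1$ and $\Phi_2$, in effect through the angles between these ranges. In [4, Remark 3.2] it is left unclear whether that description leads to a bound explicit in $Z_1$ and $Z_2$. Identity (3.2) gives such a bound on the angle that matters. It is a basis-free counterpart of the block $-W_1^*$ in the basis constructed in [4, Section 3.1].

### 3.2. Full overlap

Full overlap serves to identify the null space. The next result is [4, Theorem 3.5].

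**Theorem 3.2.** *Suppose that $C$ has full column rank. Then $\mathsf{null}(P)=\mathsf{span}(Z)$ and*

$$(1-\tau)P_Z^\perp\preceq P\preceq\beta P_Z^\perp,\qquad \beta=\begin{cases}1+\tau&\text{if } m=\ell,\\ 2&\text{if } m>\ell.\end{cases} \tag{3.4}$$

*If $A_1$ and $A_2$ are nonzero, then also*

$$\lambda^+_{\min}(P)\ge\frac{\delta_1+\delta_2}{2(1+\delta_1+\delta_2)},\qquad \delta_i=\frac{\sigma_{\min}^2(C)}{\sigma_{\max}^2(A_i)}. \tag{3.5}$$

*Proof.* If $Px=0$, both residuals vanish by (2.2). So $x$ agrees with some $Za$ on $\boldsymbol I_1$ and with some $Zb$ on $\boldsymbol I_2$. The shared rows give $Ca=Cb$, whence $a=b$ and $x=Za$. Together with $PZ=0$, this proves $\mathsf{null}(P)=\mathsf{span}(Z)$. On the orthogonal complement of this space, the eigenvalues of $P$ lie in $[1-\tau,\beta]$ by Theorem 3.1. This is (3.4).

For (3.5), note that $t_i^2\le\|A_i\|^2\|C^\dagger\|^2=1/\delta_i$, so $c_i^2\le1/(1+\delta_i)$. Thus $\tau^2\le1/(1+\delta_1+\delta_2)$, and the claim follows from $1-\tau\ge(1-\tau^2)/2$. ∎

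If $A_1$ or $A_2$ is zero or empty, then $\tau=0$, and (3.4) shows that every nonzero eigenvalue is at least $1$.

**Example 3.1.** Both constants $1\pm\tau$ are attained for any prescribed $t_1,t_2>0$. Take $\ell=1$, $A_1=(t_1)$, $C=(1)$, and $A_2=(t_2)$. Then $\Phi_i=g_ig_i^*$ for the unit vectors

$$g_1=\frac{(1,-t_1,0)^*}{\sqrt{1+t_1^2}},\qquad g_2=\frac{(0,-t_2,1)^*}{\sqrt{1+t_2^2}}.$$

Since $g_1^*g_2=\tau$, we have $P(g_1\pm g_2)=(1\pm\tau)(g_1\pm g_2)$.

## 4. More than two submatrices

Let $\boldsymbol Z=\{Z_1,\dots,Z_s\}$ be fully overlapped, and fix any recursive splitting allowed by Definition 2.1. Following [4], define

$$\alpha(\{Z_j\})=1,\qquad \alpha(\boldsymbol Z)=\bigl[1-\tau(\widetilde Z_1,\widetilde Z_2)\bigr]\min\{\alpha(\boldsymbol Z_1),\alpha(\boldsymbol Z_2)\}. \tag{4.1}$$

Here $\tau(\widetilde Z_1,\widetilde Z_2)$ is given by (3.1) for the pair (2.3). In particular $\alpha(\{Z_i,Z_j\})=1-\tau(Z_i,Z_j)$, and $\alpha(\boldsymbol Z)>0$ always. We can now prove the main theorem of [4].

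**Theorem 4.1.** *If $\boldsymbol Z$ is fully overlapped and (2.1) holds, then*

$$\alpha(\boldsymbol Z)\,P_Z^\perp\preceq P.$$

*Consequently $\mathsf{null}(P)=\mathsf{span}(Z)$, and every nonzero eigenvalue of $P$ is at least $\alpha(\boldsymbol Z)$.*

*Proof.* We use induction on $s$. For $s=1$ we have $P=P_Z^\perp$. For $s\ge2$, apply the induction hypothesis to the matrix $\widetilde Z_i$ and its collection $\boldsymbol Z_i$, and pad with zeros:

$$\alpha(\boldsymbol Z_i)\,\Phi(\widetilde{\boldsymbol I}_i)\preceq\sum_{Z_j\in\boldsymbol Z_i}\Phi_j\qquad(i=1,2).$$

Let $\mu=\min\{\alpha(\boldsymbol Z_1),\alpha(\boldsymbol Z_2)\}$. Theorem 3.2 for the pair $\widetilde Z_1,\widetilde Z_2$, followed by the sum of these two inequalities, gives

$$\alpha(\boldsymbol Z)P_Z^\perp\preceq\mu\bigl[\Phi(\widetilde{\boldsymbol I}_1)+\Phi(\widetilde{\boldsymbol I}_2)\bigr]\preceq P.$$

The remaining assertions follow because $PZ=0$ and $\alpha(\boldsymbol Z)>0$. ∎

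**Remark 4.1.** This induction is the one in [4, Section 4], and the simplification lies entirely in the two-submatrix case that it rests on. A similar recursion is used for frustration-free Hamiltonians by Kastoryano and Lucia [2].

## 5. Conclusions

For a fully overlapped collection, the bound $\alpha(\boldsymbol Z)P_Z^\perp\preceq P$ of Li, Li, and Ye follows from the normal equations (3.2), the estimate (3.3), and an induction. The individual eigenvalues for $s=2$, which are determined in [4, Theorem 3.3] on the way to the bound, never have to be found.

The constant $\alpha(\boldsymbol Z)$ is unchanged. Example 3.1 shows that it is attained for $s=2$, while the examples in [4, Section 4] show that it can be far too small for large $s$. We have not addressed that loss.
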